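# On the amount of independence needed by the m-spacing entropy estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** El Haje Hussein and Golubev gave conditions on a density, which may vanish or have an unbounded support, under which the $m$-spacing entropy estimator based on $n$ independent observations is asymptotically Gaussian. We keep their conditions, fix $m$, and assume only that every $k$ of the observations are independent. The critical value is $k=\log_\varphi n+O(\log\log n)$, where $\varphi$ is the golden ratio. Above it, the Gaussian limit and the limiting quadratic risk are those of an independent sample. Below it, we construct $k$-wise independent samples for which the estimator is not root-$n$ consistent. The worst-case bias becomes $o(n^{-1/2})$ earlier, at asymptotically half this value of $k$.

## 1. Introduction

Let $\mathbf X^n=(X_1,\dots,X_n)$ be real observations with a common density $p$ and distribution function $F$, and let $X_{(1)}\le\dots\le X_{(n)}$ be their order statistics. For a fixed integer $m\ge1$, the $m$-spacing estimator of the entropy $H(p)=-\int p\log p$ is
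$$
\widehat H_m(\mathbf X^n)=\frac1n\sum_{i=1}^{n-m}\log\frac{n[X_{(i+m)}-X_{(i)}]}{m}.
$$
With $\Psi$ denoting the digamma function, its error after the usual correction is
$$
\Delta_n=\widehat H_m(\mathbf X^n)-H(p)-\Psi(m)+\log m .
$$

For independent uniform observations, Cressie [6] proved that
$$
\sqrt n\,\Delta_n\xrightarrow{\mathcal D}\mathcal N(0,\Sigma^2),\qquad \Sigma^2=(2m^2-2m+1)\Psi'(m)-2m+1. \tag{1}
$$
Non-uniform densities are treated in [10, 1], and the related nearest neighbour estimators in [7, 4]. El Haje Hussein and Golubev [8, Theorem 4] allowed the density to vanish or to have an unbounded support. Under assumptions recalled below as Condition A, they obtained
$$
\sqrt n\,\Delta_n\xrightarrow{\mathcal D}\mathcal N\big(0,\sigma^2(p)+\Sigma^2\big),\qquad n\mathbf E\Delta_n^2\to\sigma^2(p)+\Sigma^2, \tag{2}
$$
where $\sigma^2(p)=\operatorname{Var}\log p(X_1)$.

Their proof rests on Pyke's representation of spacings [16], which uses the independence of the whole sample. One of the applications they mention is the testing of random number generators. There, full independence is the property in doubt, and what is often guaranteed is the independence of any $k$ outputs. This suggests asking how far the independence assumption in (2) can be weakened.

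Let $\mathcal P_{n,k}$ be the set of laws of $\mathbf X^n$ under which any $k$ components are independent with density $p$. Let $\mathbf P_0$ be the law of the independent sample. For sums of bounded variables the answer is simple. The central limit theorem may fail for any fixed $k$ [15], and it follows from the method of moments whenever $k\to\infty$.

Spacings need more, because a spacing is defined by the absence of all other observations from an interval. It is known that $k$-wise independence determines the probability of such an event up to an error $e^{-ck}$ [9]. Upper and lower bounds of this form, with unmatched constants in the exponent, are used in min-wise hashing [11, 12, 5]. The largest probability that none of several $k$-wise independent events occurs is studied in [2, 13, 3]. The two-sided estimates of [13] lose a factor exponential in $k$ when the expected number of events is proportional to $k$. This is the range that matters here, and to locate a threshold we need the exact base of the exponential.

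Our argument runs as follows. Put $\varphi=(1+\sqrt5)/2$. Up to powers of $d$, a perturbation that preserves $d$-wise independence can change the probability of an empty interval by $\varphi^{-d}$, and by no more. Applying such perturbations in many disjoint intervals shifts the estimator by about $\varphi^{-d}$. Now multiply all the perturbations by one random sign. The sample becomes $(2d+1)$-wise independent, since the sign averages out unless two perturbations are seen together. So the error can be of order $\varphi^{-k/2}$, although the bias cannot much exceed $\varphi^{-k}$.

The purpose of this paper is to carry out this construction and to show that it is the worst one, up to powers of $k$. Under Condition A, both statements in (2) hold for all laws in $\mathcal P_{n,k}$ when
$$
k\ge\log_\varphi n+C\log\log n ,
$$
whereas $\sqrt n|\Delta_n|\to\infty$ in probability for some of these laws when
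$$
k\le\log_\varphi n-C\log\log n .
$$
Here $C$ depends only on $m$. The leading term $\log_\varphi n\approx2.078\log n$ depends on neither $p$ nor $m$. We do not determine the coefficient of $\log\log n$. The full statement is Theorem 3.

Throughout, $c$ and $C$ are positive constants which may depend on $p$ and $m$, but not on $n$, $k$ or the joint law.

## 2. Failure of root-n consistency

We first recall the assumptions of [8]. Put $r=5\log n$ and
$$
\mathbb B^n(x)=\Big\{y:|F(x)-F(y)|\le\frac rn\Big\},\qquad
D^n(x)=\sup_{y\in\mathbb B^n(x)}\Big\{\frac{p'(y)^2}{p(y)^2}+\frac{|p''(y)|}{p(y)}\Big\}.
$$
Set $D^n(x)=\infty$ unless $p$ is positive and twice differentiable on $\mathbb B^n(x)$. Given a sequence $R(n)\ge7r$, let
$$
\mathbb Q^n=\big\{x:\ p(x)\ge\sqrt{D^n(x)}\,R(n)/n\big\}.
$$

**Condition A.** For some such sequence $R(n)$ and some $\varepsilon>0$:

- the number of connected components of $\mathbb Q^n$ is bounded in $n$;
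- $\mathbf E_0|X_1-X_2|^{\pm\varepsilon}<\infty$ and $\mathbf E_0\,p^{\pm\varepsilon}(X_1)<\infty$;
- as $n\to\infty$,
$$
\log n\Big[\sqrt n\int_{x\notin\mathbb Q^n}p(x)\,dx+n^{-3/2}\int_{\mathbb Q^n}\frac{D^n(x)}{p(x)}\,dx\Big]\to0. \tag{3}
$$

**Theorem 1.** *Assume Condition A. Let $n$ be sufficiently large and $2\le k\le3\log n$. There exist an exchangeable sample with law in $\mathcal P_{n,k}$, a fair random sign $s$, and a random variable $b_n\ge0$ independent of $s$, such that*
$$
\mathbf E(\Delta_n-sb_n)^2\le\frac Cn,\qquad
\mathbf P\big\{b_n<ck^{-m-10}\varphi^{-k/2}\big\}\le\frac Cn. \tag{4}
$$
*Moreover,*
$$
\sup_{\mathcal P_{n,k}}\mathbf E\Delta_n^2\ge ck^{-2m-20}\varphi^{-k},\qquad
\sup_{\mathcal P_{n,k}}|\mathbf E\Delta_n|\ge ck^{-m-10}\varphi^{-k}. \tag{5}
$$

### 2.1. Auxiliary lemmas

We begin by perturbing the number of points in one interval.

**Lemma 1.** *Let $d\ge1$ be an integer and $q=1/(d+3)$. There are an integer $\ell\in[d,d+q^{-2})$ and a function $g:\{0,\dots,\ell\}\to[-1,1]$ such that*
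$$
\mathbf E\,g\big(j+\operatorname{Bin}(\ell-d,q)\big)=0,\qquad j=0,\dots,d, \tag{6}
$$
$$
(1-q)^\ell g(0)\ge q\varphi^{-d}/60. \tag{7}
$$

**Proof.** Put $\lambda=q/(1-q)\le1/3$. For integers $\nu,x\ge0$ define
$$
g_\nu(x)=\frac1{2\pi i}\oint_{|\omega|=1}\omega^{x-d-2}\Big(\frac{1+\lambda/\omega}{1+\lambda\omega}\Big)^{\nu}d\omega .
$$
This number is real. Since the integrand has modulus one, $|g_\nu(x)|\le1$.

We have $\mathbf E\,\omega^{\operatorname{Bin}(\nu,q)}=(1-q)^\nu(1+\lambda\omega)^\nu$. Hence the integrand representing $\mathbf Eg_\nu(j+\operatorname{Bin}(\nu,q))$ is a multiple of $\omega^{j-d-2}(1+\lambda/\omega)^\nu$. For $j\le d$ it contains only powers of $\omega$ not exceeding $-2$. Thus $g_\nu$ satisfies (6) with $\ell=d+\nu$.

To choose $\nu$, sum a geometric series:
$$
\sum_{\nu\ge0}(1-q)^\nu g_\nu(0)=\frac1{2\pi i\,q}\oint_{|\omega|=1}\frac{(1+\lambda\omega)\,\omega^{-d-1}}{(1+\lambda)\omega^2+\omega-1}\,d\omega .
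$$
There is no residue at infinity. The only pole outside the unit circle is $-1/\rho$, where
$$
\rho=\frac{\sqrt{5+4\lambda}-1}{2}\in[1/\varphi,1).
$$
The absolute value of the sum is therefore
$$
\frac{(\rho-\lambda)\rho^{d}}{q\sqrt{5+4\lambda}}\ge\frac{\varphi^{-d}}{10q}.
$$
The terms with $\nu\ge q^{-2}$ contribute at most $e^{-d-3}/q\le\varphi^{-d}/(20q)$. So some $\nu<q^{-2}$ satisfies $(1-q)^\nu|g_\nu(0)|\ge q\varphi^{-d}/20$. Since $(1-q)^d\ge1/3$, one of the functions $\pm g_\nu$ has both properties. □

Next we convert this into a shift of a sum of log-spacings. Put $L=\ell+m+1$, so that $L\le Cd^2$. Let $G$ be a bounded strictly increasing function on $(0,1)$. Fix $m$ distinct numbers below its range and $m$ above it. For $u\in(0,1)^L$, let $\tau(u)$ be the sum of the logarithms of the $L+m$ $m$-spacings formed by these $2m$ numbers together with $G(u_1),\dots,G(u_L)$.

**Lemma 2.** *There is a function $h:(0,1)^L\to[-1,1]$, depending only on $d$ and $m$, with the following properties. It is orthogonal to every bounded function of at most $d$ coordinates. For every integrable $\tau$ of the above form, $\int h\tau\ge0$. If in addition all difference quotients of $G$ lie in $[a/\kappa,a]$ for some $a>0$ and $\kappa\ge1$, then*
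$$
\int h\tau\ge c\,\kappa^{-2}d^{-m-8}\varphi^{-d}. \tag{8}
$$

**Proof.** Write $u=(v,w,z_1,\dots,z_{m-1},y_1,\dots,y_\ell)$. Put $\gamma=1/(24\ell)$ and
$$
I=[\tfrac12,\tfrac12+q],\qquad A=(\tfrac12-3\gamma,\tfrac12-2\gamma),\qquad B=(\tfrac12+q,\tfrac12+q+\gamma).
$$
Let $N$ be the number of the $y_i$ in $I$, and define
$$
h(u)=(\mathbf 1_{A+2\gamma}-\mathbf 1_A)(v)\,(\mathbf 1_{B+2\gamma}-\mathbf 1_B)(w)\,g(N)\prod_{i=1}^{m-1}\mathbf 1_I(z_i).
$$
By (6), the integral of $h$ over any $\ell-d$ of the $y_i$ vanishes. This gives the orthogonality.

Suppressing $z$ and $y$ in the notation, put
$$
\Gamma=\tau(v+2\gamma,w+2\gamma)-\tau(v,w+2\gamma)-\tau(v+2\gamma,w)+\tau(v,w).
$$
Then $\int h\tau$ is the integral of $g(N)\Gamma$ over $A\times B\times I^{m-1}\times(0,1)^\ell$.

Fix a point of this set. Shifting $v$ changes only order statistics to the left of $I$, and shifting $w$ changes only those to the right. A spacing can therefore contribute to $\Gamma$ only if its ends lie on opposite sides of $I$.

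The interval $I$ contains $m-1+N$ points. If $N\ge1$, no such spacing exists, and $\Gamma=0$. If $N=0$, there is exactly one. Let $\alpha,\alpha'\ge0$ be the displacements of its left and right ends, and let $\beta>0$ be the least of its four lengths, all measured after applying $G$. Then
$$
\Gamma=\log\frac{(\beta+\alpha)(\beta+\alpha')}{\beta(\beta+\alpha+\alpha')}
=\log\Big(1+\frac{\alpha\alpha'}{\beta(\beta+\alpha+\alpha')}\Big)\ge0 .
$$
Since $g(0)>0$, we get $\int h\tau\ge0$.

For (8), keep only those $y$ with no coordinate within distance $3\gamma$ of $I$. Their measure is $(1-q-6\gamma)^\ell\ge\frac23(1-q)^\ell$. For such $y$ we have $\alpha,\alpha'\ge2\gamma a/\kappa$ and $\beta+\alpha+\alpha'\le a$, so $\Gamma\ge2\gamma^2/\kappa^2$. Hence
$$
\int h\tau\ge\kappa^{-2}\gamma^4q^{m-1}(1-q)^\ell g(0).
$$
Now use (7) and $\gamma\ge cd^{-2}$. □

### 2.2. Proof of Theorem 1

Fix an integer $1\le d\le3\log n$. We start from $\mathbf P_0$, under which the variables $U_i=F(X_i)$ are independent and uniform. Put $M=\lfloor(n-m)/(L+m)\rfloor$. For $j=1,\dots,M$, let the $j$th *group* consist of the $L$ observations with ranks
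$$
(j-1)(L+m)+m+1,\ \dots,\ j(L+m).
$$
Each group has $m$ ungrouped observations immediately on either side. Let $\mathcal G$ be the $\sigma$-field generated by the index sets of the groups and by the indices and values of all ungrouped observations.

Given $\mathcal G$, the grouped $U_i$ are independent. Those of group $j$ are uniform on the interval $I_j$ between the two adjacent ungrouped values. List them by increasing index and rescale $I_j$ to $(0,1)$. This gives a vector $u^j\in(0,1)^L$. Define
$$
\frac{d\mathbf P_s}{d\mathbf P_0}=\prod_{j=1}^M\big[1+s\,h(u^j)\big],\qquad s=\pm1 .
$$
Since $|h|\le1$ and $\int h=0$, these are probability laws that agree with $\mathbf P_0$ on $\mathcal G$. Under each of them the groups are conditionally independent.

Our sample is drawn from $\mathbf P_s$, where $s$ is a fair sign. A final independent random permutation makes it exchangeable and preserves all the properties below.

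*Independence.* Choose a set of indices and condition on $\mathcal G$. By Lemma 2, a group containing at most $d$ of the chosen indices contributes the factor $1$ to their marginal density relative to $\mathbf P_0$. Hence $\mathbf P_{\pm1}\in\mathcal P_{n,d}$.

If at most $2d+1$ indices are chosen, at most one group contains more than $d$ of them. The marginal density is then $1+s\bar h$, where $\bar h$ does not depend on $s$. Its average over $s$ equals $1$, so the mixture belongs to $\mathcal P_{n,2d+1}$.

*The shift.* Up to a $\mathcal G$-measurable term,
$$
n\Delta_n=\sum_{j=1}^M\tau_j(u^j).
$$
Here $\tau_j$ is of the form considered in Lemma 2, with $G$ equal to $F^{-1}$ composed with the affine map of $(0,1)$ onto $I_j$. It is almost surely square integrable, because $\mathbf E_0\log^2|X_1-X_2|<\infty$.

Put $\beta_j=\int h\tau_j\ge0$ and $b_n=n^{-1}\sum_j\beta_j$. The variable $b_n$ is $\mathcal G$-measurable, hence independent of $s$. We have
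$$
\mathbf E_s(\Delta_n\mid\mathcal G)=\mathbf E_0(\Delta_n\mid\mathcal G)+sb_n \tag{9}
$$
and
$$
\frac12\sum_{s=\pm1}\operatorname{Var}_s(\tau_j\mid\mathcal G)=\operatorname{Var}_0(\tau_j\mid\mathcal G)-\beta_j^2 .
$$
By conditional independence, the mixture therefore satisfies
$$
\mathbf E(\Delta_n-sb_n)^2\le\mathbf E_0\Delta_n^2\le C/n,\qquad \mathbf E\Delta_n^2\ge\mathbf Eb_n^2 .
$$
The bound on $\mathbf E_0\Delta_n^2$ follows from (2). It is also contained in Theorem 2 below, whose proof does not use Theorem 1.

*The size of the shift.* By (3), $\mathbb Q^n$ is nonempty for large $n$. Hence there is a fixed compact interval $J$ of positive length on which $p$ is positive and continuous. By Chebyshev's inequality, with $\mathbf P_0$-probability at least $1-C/n$, it contains at least $cn$ observations.

These observations have consecutive ranks, and $L\le C\log^2n$. So, for large $n$, at least $cn/L$ of the intervals $I_j$ lie in $F(J)$. For each of them (8) applies with $\kappa=\max_Jp/\min_Jp$. Consequently,
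$$
\mathbf P\{b_n<cd^{-m-10}\varphi^{-d}\}\le C/n .
$$

The choice $d=\lfloor k/2\rfloor$ proves (4) and the first inequality in (5). For the second, take $d=k$. Then both laws $\mathbf P_{\pm1}$ belong to $\mathcal P_{n,k}$, and by (9) their biases differ by $2\mathbf Eb_n$. □

## 3. The Gaussian limit above the threshold

We now show that the exponents in Theorem 1 cannot be improved. Put
$$
\delta_k=k^{2m+5}\varphi^{-k}.
$$

**Theorem 2.** *Assume Condition A. There is $k_0=k_0(m)$ such that, as $n\to\infty$, uniformly in $k_0\le k\le n$ and $\mathbf P\in\mathcal P_{n,k}$,*
$$
\mathbf E\Delta_n^2\le C(n^{-1}+\delta_k),\qquad |\mathbf E\Delta_n|\le C\delta_k+o(n^{-1/2}). \tag{10}
$$
*If $n\delta_{k(n)}\to0$, then (2) holds along every sequence of laws from $\mathcal P_{n,k(n)}$.*

Let $U_i=F(X_i)$ and $S_{i,l}=U_{(i+l)}-U_{(i)}$. Pairwise independence excludes ties almost surely. Define
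$$
T=\sum_{i=1}^{n-m}\log(nS_{i,m}),\qquad W=-\sum_{i=1}^n[\log p(X_i)+H(p)],
$$
and write
$$
n\Delta_n=Z_n+\mathcal R_n,\qquad Z_n=T-n\Psi(m)+W .
$$

For $B\subset\{1,\dots,n\}$, let $U_B=(U_i)_{i\in B}$, and let $I_B$ be the smallest interval containing these points. A *polynomial statistic of degree $b$* is a sum
$$
V=\sum_{|B|\le b}v_B(U_B)
$$
whose terms have all moments under $\mathbf P_0$. We put $\overline V=\sum_B|v_B(U_B)|$. If $jb\le k$, the moment $\mathbf EV^j$ is the same for all laws in $\mathcal P_{n,k}$. The norm of $L^j(\mathbf P_0)$ is denoted by $\|\cdot\|_j$.

### 3.1. Auxiliary lemmas

The main estimate concerns the probability of an empty set.

**Lemma 3.** *Let $k\ge2$ and let $A_1,\dots,A_n$ be $k$-wise independent events, each of probability $q>0$. Put $t=nq$ and $N=\sum_i\mathbf 1_{A_i}$. Then, with an absolute constant $C$,*
$$
\big|\mathbf P\{N=0\}-(1-q)^n\big|\le Ck^3\varphi^{-k}. \tag{11}
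$$
*For every integer $1\le l\le k/2$,*
$$
\mathbf P\{N=0\}\le(l/t)^l. \tag{12}
$$
*For every integer $1\le a\le k/2$,*
$$
\big|\mathbf P\{N=0\}-(1-q)^n\big|\le C_a\,k^{a+3}\varphi^{-k}(1+t)^{-a}. \tag{13}
$$

Inequality (12) is a weak form of a bound in [2], and treating small and large $t$ separately follows [11]. Bounding polynomials with pairs of adjacent integer zeros go back to Prékopa [14]. Comparing expectations after moving the zeros is a device of [13]. The additional step here is the use of Schwarz's lemma, which yields the constant $\varphi$.

**Proof.** For (11) we may assume $3\le k<n$. Let $d$ be the even number among $k-2$ and $k-1$, and let $\pi$ be the probability function of $\operatorname{Bin}(n,q)$. Define the weights
$$
w(0)=\pi(0),\qquad w(y)=y(y+1)[\pi(y)+\pi(y-1)],\quad 1\le y\le n+1 .
$$
For $0\le x\le5$, the generating function $(1+q(x-1))^n$ is at most $e^{t(x-1)}$, and its second derivative is at most $e^2t^2e^{t(x-1)}$. So there is an absolute constant $C_0\ge1$ such that
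$$
\sum_yw(y)x^y\le C_0k^2e^{t(x-1)}\qquad\text{for } 0\le x\le5,\ t\le k. \tag{14}
$$
Put $\theta=C_0k^2\varphi^{-d-1}$. Suppose first that $\pi(0)\ge2\theta$. Since $\pi(0)\le e^{-t}$, this implies $t\le k$.

*Step 1: approximation of the indicator of zero.* By linear programming duality,
$$
\min_{\deg P\le d}\ \sum_{y=0}^{n+1}w(y)\big|P(y)-\mathbf 1\{y=0\}\big|=\max_\mu\mu(0). \tag{15}
$$
The maximum is over real sequences with $|\mu(y)|\le w(y)$ and $\sum_y\mu(y)y^j=0$ for $0\le j\le d$. For such a sequence, the polynomial $\hat\mu(z)=\sum_y\mu(y)z^y$ has a zero of order at least $d+1$ at $z=1$. Consider the entire function
$$
\Phi(\omega)=\hat\mu\big(1+\sqrt5\,\omega+\omega^2\big)\exp\big[-t(\sqrt5-1+2\omega)\big].
$$
On the unit circle,
$$
|1+\sqrt5\,\omega+\omega^2|=\sqrt5+2\operatorname{Re}\omega ,
$$
so (14) gives $|\Phi|\le C_0k^2$ there. Also, $\Phi$ has a zero of order at least $d+1$ at the origin. By Schwarz's lemma, $|\Phi(\omega)|\le C_0k^2|\omega|^{d+1}$ in the unit disc.

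Both $1+\sqrt5\omega+\omega^2$ and $\sqrt5-1+2\omega$ vanish at $\omega=-1/\varphi$. Therefore
$$
|\mu(0)|=|\Phi(-1/\varphi)|\le\theta .
$$
As $w(0)\ge2\theta$, a minimizer in (15) has $P(0)\ge1/2$. Dividing by $P(0)$, we obtain a polynomial of degree at most $d$ with
$$
P(0)=1,\qquad \sum_{y=1}^{n+1}w(y)|P(y)|\le2\theta. \tag{16}
$$

*Step 2: the zeros may be taken to be integers.* Among the polynomials of degree at most $d$ with $P(0)=1$ that minimize the sum in (16), choose one with the most zeros in $\{1,\dots,n+1\}$. Suppose there are fewer than $d$ such zeros $a_j$, and put $P_1(y)=y\prod_j(y-a_j)$.

Along the line $P+\eta P_1$, the sum is affine in $\eta$ on the largest interval around $0$ in which no new zero appears. By minimality it is constant there. This interval has a finite endpoint, which gives a minimizer with an additional zero, a contradiction. Thus
$$
P(y)=\prod_{j=1}^d(1-y/a_j)
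$$
with integers $1\le a_1<\dots<a_d$.

*Step 3: making the polynomial nonnegative.* Put
$$
c_{2i-1}=a_{2i}-1,\qquad c_{2i}=a_{2i},\qquad \widetilde P(x)=\prod_{j=1}^d(1-x/c_j).
$$
Then $\widetilde P(0)=1$ and $\widetilde P\ge0$ on the integers. Moreover $j\le a_j\le c_j$ for all $j$, and $c_j<a_{j+1}$ for $j<d$. We claim that for each integer $x\ge1$ there is $y\in\{x,x+1\}$ such that
$$
\widetilde P(x)\le d(y+1)|P(y)|. \tag{17}
$$

Assume $\widetilde P(x)\ne0$, and let $J$ be the number of the $c_j$ below $x$. For $j\le J$ and either choice of $y$, we have $|1-x/c_j|\le|1-y/a_j|$. This settles the case $J=d$.

If $J<d$, choose $y\ne a_{J+1}$. Then $|1-y/a_{J+1}|\ge1/(y+1)$ and $0<1-x/c_d\le1$. For $J<j<d$,
$$
0<1-\frac x{c_j}=\Big(1+\frac1{c_j}\Big)\Big(1-\frac{x+1}{c_j+1}\Big)\le\Big(1+\frac1j\Big)\Big(1-\frac y{a_{j+1}}\Big).
$$
Multiplying these inequalities and using $\prod_{j<d}(1+1/j)=d$ proves (17).

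*Step 4: conclusion.* On the nonnegative integers,
$$
(1-x)\widetilde P(x)\le\mathbf 1\{x=0\}\le\widetilde P(x).
$$
Both polynomials have degree at most $k$, so their expectations at $N$ are the binomial ones. Both $\mathbf P\{N=0\}$ and $\pi(0)$ lie between these two expectations. By (16) and (17),
$$
|\mathbf P\{N=0\}-\pi(0)|\le\sum_x x\widetilde P(x)\pi(x)\le2d\theta .
$$

Now let $\pi(0)<2\theta$. We may assume $2\theta<1$, since otherwise (11) is trivial. Intersect the $A_i$ with auxiliary independent events of a common probability, chosen so that the new value of $\pi(0)$ equals $2\theta$. This preserves $k$-wise independence and can only increase $\mathbf P\{N=0\}$. By the case already treated, both original probabilities lie in $[0,2(d+1)\theta]$. This proves (11).

For (12) we may assume $l\le n$. The variable $\sum_{|B|=l}\prod_{i\in B}(q-\mathbf 1_{A_i})$ has second moment $\binom nl q^l(1-q)^l$, and it equals $\binom nlq^l$ when $N=0$. Markov's inequality and $\binom nl\ge(n/l)^l$ give (12).

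For $t\le2k$, (13) follows from (11). For $t>2k$, apply (12) with $l=\lfloor k/2\rfloor$, both to the given events and to independent ones. Each of the two probabilities is at most $(l/t)^a4^{a-l}\le C_a(k/t)^a2^{-k}$. □

We use this estimate to compare moments of $T$ under $\mathbf P$ and $\mathbf P_0$.

**Lemma 4.** *Let $V$ be a polynomial statistic of degree $b$. If $k_0(m,b)\le k\le n$ and $\mathbf P\in\mathcal P_{n,k}$, then*
$$
|\mathbf ET^2-\mathbf E_0T^2|\le Cn^2\delta_k,\qquad
|\mathbf ETV-\mathbf E_0TV|\le C_b\,n\delta_k\|\overline V\|_2 .
$$

**Proof.** We have
$$
T=\sum_{|A|=m+1}\log(n|I_A|)\,\mathbf 1\{U_i\notin I_A\text{ for all }i\notin A\}.
$$
Expand $T^2$ or $TV$ as a sum over pairs $(A,B)$. In each term, condition on $U_{A\cup B}$, which has the same law under $\mathbf P$ and $\mathbf P_0$. For $k_0$ large enough, at least $n/2$ variables remain. They are conditionally uniform and $(k-|A\cup B|)$-wise independent.

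The term is a function of $U_{A\cup B}$ multiplied by the indicator that the remaining variables avoid a given set. This set is $I_A\cup I_B$ for $T^2$, and $I_A$ for $TV$. Apply (13) with $a=2m+2$ and sum over $A$ and $B$. The two differences are at most $C\delta_k\mathbf E_0T_*^2$ and $C_b\delta_k\mathbf E_0T_*\overline V$ respectively, where
$$
T_*=\sum_{|A|=m+1}f_*(n|I_A|),\qquad f_*(x)=\frac{|\log x|}{(1+x)^{m+1}} .
$$

It remains to show that $\|T_*\|_2\le Cn$. Grouping the sets $A$ by the ranks of their extreme points gives
$$
T_*=\sum_{l=m}^{n-1}\binom{l-1}{m-1}\sum_{i=1}^{n-l}f_*(nS_{i,l}).
$$
Under $\mathbf P_0$, the variable $S_{i,l}$ has the beta law with parameters $l$ and $n+1-l$. For $l\le2m+1$ this gives $\mathbf E_0\log^2(nS_{i,l})\le C$. For $l\ge2m+2$ it gives
$$
\mathbf E_0f_*^2(nS_{i,l})\le C\,\mathbf E_0(nS_{i,l})^{-2m-1}\le\frac{C}{(l-1)\cdots(l-2m-1)} .
$$
Hence $\|T_*\|_2\le Cn\sum_l l^{m-1}l^{-m-1/2}\le Cn$. □

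Next we control the remainder. The use of the trapezoidal rule is taken from [8, Lemma 3].

**Lemma 5.** *Under Condition A, for $j=1,2$, uniformly in $3m+4\le k\le n$ and $\mathbf P\in\mathcal P_{n,k}$,*
$$
\mathbf E|\mathcal R_n|^j\le o(n^{j/2})+Cn^j\varphi^{-k}.
$$

**Proof.** The classes $\mathcal P_{n,k}$ decrease in $k$, and $\varphi^{-2.2\log n}=o(1/n)$. We may therefore assume $k\le2.2\log n$. Put
$$
\Lambda=1+\max_i|\log p(X_i)|+\max_{i\ne i'}\big|\log|X_i-X_{i'}|\big|+\max_{i\ne i'}\big|\log|U_i-U_{i'}|\big| .
$$
By pairwise independence and Condition A, the variables under these maxima have uniformly exponential tails. A union bound gives $\mathbf E\Lambda^8\le C\log^8n$.

Directly from the definitions,
$$
|\mathcal R_n|\le C\Lambda+\sum_{i=1}^{n-m}|\zeta_i|,\qquad
\zeta_i=\log\frac{\sqrt{p(X_{(i)})p(X_{(i+m)})}\,[X_{(i+m)}-X_{(i)}]}{S_{i,m}},
$$
and $|\zeta_i|\le\Lambda$. Call the index $i$ *regular* if the interval $I=[X_{(i)},X_{(i+m)}]$ lies in $\mathbb Q^n$ and $S_{i,m}\le r/n$.

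*Regular indices.* Let $D_I=\sup_I(p'^2/p^2+|p''|/p)$. For each $x\in I$ we have $I\subset\mathbb B^n(x)$, whence
$$
\sqrt{D_I}\le\sqrt{D^n(x)}\le np(x)/R(n).
$$
Integration over $I$ gives $\sqrt{D_I}\,|I|\le1/7$.

Let $\psi$ be $\log p$ minus the average of its values at the two ends of $I$. Then $|\psi|\le\sqrt{D_I}|I|$ and $|\psi''|\le D_I$ on $I$. By the trapezoidal rule, the mean of $\psi$ over $I$ is at most $D_I|I|^2/12$ in absolute value. Also $p(x)|I|\le2S_{i,m}$ on $I$. It follows that
$$
|\zeta_i|=\Big|\log\frac1{|I|}\int_Ie^{\psi}\Big|\le CD_I|I|^2\le\frac{Cr}n\int_I\frac{D^n(x)}{p(x)}\,dx .
$$
Every point belongs to at most $m+1$ of the intervals $I$. By (3), the regular indices contribute at most a nonrandom quantity $o(\sqrt n)$.

*Intervals not contained in $\mathbb Q^n$.* If $X_{(i)}\in\mathbb Q^n$ but $I\not\subset\mathbb Q^n$, then $I$ contains the right end of a component of $\mathbb Q^n$. There are at most $C$ such indices.

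Let $N_1$ be the number of observations outside $\mathbb Q^n$. Four-wise independence gives
$$
(\mathbf EN_1^4)^{1/4}\le C\big(1+n\mathbf P\{X_1\notin\mathbb Q^n\}\big).
$$
By (3) and the Cauchy–Schwarz inequality, $\mathbf E\Lambda^2(C+N_1)^2=o(n)$.

*Long spacings.* Let $N_2$ be the number of indices with $S_{i,m}>r/n$. For such an index, the interval $(U_{(i)},U_{(i)}+r/n]$ lies in $[0,1]$ and contains fewer than $m$ observations.

Sum over the index of the left end and the indices of these observations, and condition on their values. To the remaining variables apply (12) with $l=\lfloor(k-m)/2\rfloor\ge m+2$. For large $n$ we have $t\ge4.4\log n\ge4l$, so
$$
\mathbf E\frac{N_2}n\le Cr^{m-1}\Big(\frac l{4.4\log n}\Big)^l\le\frac{Ck^{m+2}2^{-k}}{\log^3n}.
$$
Since $N_2\le n$ and $\Lambda\ge1$, Hölder's inequality gives, for $j=1,2$,
$$
\mathbf E\Big(\frac{\Lambda N_2}n\Big)^j\le(\mathbf E\Lambda^8)^{1/4}\Big(\mathbf E\frac{N_2}n\Big)^{3/4}\le Ck^{m+2}2^{-3k/4}\le C\varphi^{-k},
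$$
because $2^{3/4}>\varphi$. Adding the three contributions proves the lemma. □

The last lemma concerns independent samples only. It is proved in the Appendix.

**Lemma 6.** *Assume Condition A.*

*(a) Under $\mathbf P_0$, $Z_n/\sqrt n$ converges to $\mathcal N(0,\sigma^2(p)+\Sigma^2)$ in distribution and with all moments.*

*(b) For every even $j\ge2$ there are constants $b_j,C_j$ and polynomial statistics $V_{n,j}$ of degree $b_j$ such that, for all large $n$,*
$$
\|T-V_{n,j}\|_j\le\sqrt n/j,\qquad \|\overline V_{n,j}\|_2\le C_jn .
$$

### 3.2. Proof of Theorem 2

Let $V$ have degree $b$ and satisfy $\|\overline V\|_2\le C'n$. If $k\ge\max\{2b,k_0(m,b)\}$, then $\mathbf EV^2=\mathbf E_0V^2$, and Lemma 4 gives
$$
\big|\mathbf E(T-V)^2-\mathbf E_0(T-V)^2\big|\le C(b,C')\,n^2\delta_k. \tag{18}
$$
Use (18) with $V=n\Psi(m)-W$, and Lemma 4 with $V=1$. We obtain
$$
\mathbf EZ_n^2=\mathbf E_0Z_n^2+O(n^2\delta_k),\qquad \mathbf EZ_n=\mathbf E_0Z_n+O(n\delta_k).
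$$
Together with Lemmas 5 and 6(a), this proves (10). When $n\delta_k\to0$, it also proves the second statement in (2).

Now suppose that $n\delta_k\to0$, so that $k\to\infty$. Let $j=j(n)$ tend to infinity through even values, slowly enough that:

- the bounds of Lemma 6(b) hold;
- $k\ge\max\{jb_j,k_0(m,b_j)\}$;
- $C(b_j,C_j)\,n\delta_k\to0$.

Put $Z_n'=V_{n,j}-n\Psi(m)+W$. Its first $j$ moments are the same under $\mathbf P$ and $\mathbf P_0$. By Lemma 6, every fixed moment of $Z_n'/\sqrt n$ therefore converges to the corresponding moment of $\mathcal N(0,\sigma^2(p)+\Sigma^2)$. Hence $Z_n'/\sqrt n$ converges to this law under $\mathbf P$.

Finally, (18) gives
$$
\mathbf E(Z_n-Z_n')^2=\mathbf E(T-V_{n,j})^2\le n/j^2+o(n)=o(n),
$$
and Lemma 5 gives $\mathbf E\mathcal R_n^2=o(n)$. So $\sqrt n\,\Delta_n$ has the same limit. □

Combining the lower and upper bounds gives the main result.

**Theorem 3.** *Let $m\ge1$ be fixed, let $p$ satisfy Condition A, and let $2\le k=k(n)\le n$.*

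*(i) If, for all large $n$,*
$$
k\ge\log_\varphi n+(2m+6)\log_\varphi\log n ,
$$
*then both statements in (2) hold along every sequence of laws from $\mathcal P_{n,k}$.*

*(ii) If, for all large $n$,*
$$
k\le\log_\varphi n-(2m+21)\log_\varphi\log n ,
$$
*then there are exchangeable laws in $\mathcal P_{n,k}$ such that, for every $x>0$,*
$$
\mathbf P\{\sqrt n\,\Delta_n>x\}\to\tfrac12,\qquad \mathbf P\{\sqrt n\,\Delta_n<-x\}\to\tfrac12 .
$$
*In particular, no nonrandom centering makes $\sqrt n\,\widehat H_m(\mathbf X^n)$ tight.*

*(iii) If $k/\log_\varphi n\to\alpha\in(0,\infty)$, then*
$$
\sup_{\mathcal P_{n,k}}\mathbf E\Delta_n^2=n^{-\min(\alpha,1)+o(1)} .
$$
*Moreover, $\sqrt n\sup_{\mathcal P_{n,k}}|\mathbf E\Delta_n|$ tends to $0$ if $\alpha>1/2$, and to $\infty$ if $\alpha<1/2$.*

**Proof.** In (i), decrease $k$ to the least integer satisfying the inequality. Then $n\delta_k=O(1/\log n)$, and Theorem 2 applies.

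In (ii), we have $nk^{-2m-20}\varphi^{-k}\ge c\log n$. So in Theorem 1, $\sqrt n\,b_n\to\infty$ in probability, while $\sqrt n(\Delta_n-sb_n)$ is tight.

In (iii), the upper bounds follow from (10). The lower bounds follow from (5) when $\alpha<1$, and from the independent case when $\alpha\ge1$. □

## 4. Examples

**1. Gaussian and Cauchy densities.** Condition A is checked for these densities in [8, Section 4], so Theorem 3 applies to both. By Theorem 1, for every fixed $k$ there are also $k$-wise independent Gaussian samples, and Cauchy samples, for which $\Delta_n$ does not tend to zero in probability.

**2. Testing a random number generator.** The uniform density on $[0,1]$ satisfies Condition A, with $\mathbb Q^n=(r/n,1-r/n)$ and $D^n=0$ on this set. Consider the two-sided test that rejects when $\sqrt n|\Delta_n|/\Sigma$ exceeds a fixed Gaussian quantile.

In the range of Theorem 3(i), its rejection probability tends to the nominal level for every generator with $k$-wise independent uniform outputs. In the range of Theorem 3(ii), it rejects the generator of Section 2.2 with probability tending to one.

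That generator can be obtained from an independent sample by redrawing each group inside its own interval $I_j$. The empirical distribution function then changes by at most $L/n=O(n^{-1}\log^2n)$. Hence the Kolmogorov and Cramér–von Mises statistics keep their null limit laws, and these tests do not detect the defect.

**3. A histogram estimator.** The threshold is a property of the spacing method, and other estimators can need much less independence. Let $p$ be a density on $[0,1]$ that is Lipschitz and bounded away from zero there. Take $K=\lceil n^{1/3}\rceil$ equal cells, with probabilities $p_j$ and empirical frequencies $\hat p_j$. Let $\bar p$ equal $Kp_j$ on the $j$th cell. The histogram estimator is
$$
-\sum_j\hat p_j\log(K\hat p_j)=-\frac1n\sum_{i=1}^n\log\bar p(X_i)-\sum_j\hat p_j\log\frac{\hat p_j}{p_j}.
$$

Assume only pairwise independence. The last sum lies between $0$ and $\sum_j(\hat p_j-p_j)^2/p_j$, whose mean is $(K-1)/n$. The average of $\log(p/\bar p)(X_i)$ has mean $O(K^{-2})$ and variance $O(K^{-2}/n)$. So the estimator equals $H(p)+W/n+o_{\mathbf P}(n^{-1/2})$, and it is root-$n$ consistent already for $k=2$.

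## 5. Appendix

Here we prove Lemma 6. The sample is independent throughout. Let $\xi_l$ be a sum of $l$ independent standard exponential variables, and put
$$
Y_l[f]=\sum_{i=1}^{n-l}\big[f(nS_{i,l})-\mathbf Ef(\xi_l)\big].
$$

**Lemma 7.** *For $j\ge2$, $n\ge8$ and $l\le n/4$,*
$$
\|Y_l[f]\|_j\le C_j\sqrt{nl}\,\big(\mathbf E|f(\xi_l)|^j\big)^{1/j}.
$$

**Proof.** Any $\nu\le n/2$ of the normalized simple spacings $nS_{i,1}$ have joint density
$$
\frac{n!}{(n-\nu)!\,n^\nu}\Big(1-\frac xn\Big)_+^{n-\nu},
$$
where $x$ is the sum of the arguments. The ratio of this density to $e^{-x}$ is largest at $x=\nu$. By Stirling's formula it is bounded by an absolute constant.

Split $Y_l[f]$ into at most eight runs of at most $n/4$ consecutive terms. Each run involves at most $n/2$ simple spacings. At the cost of a constant factor, we may replace these by independent exponential variables. A run then splits, according to the residue of $i$ modulo $l$, into $l$ sums of at most $n/l$ independent centred terms. The Marcinkiewicz–Zygmund and triangle inequalities complete the proof. □

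**Proof of Lemma 6(a).** This is essentially the theorem of [8]; we derive it from (1) for completeness. Divide $[0,1]$ into a fixed number $K$ of equal cells, with counts $n_1,\dots,n_K$. Given the counts, the rescaled subsamples are independent uniform samples. Let $T^{(1)},\dots,T^{(K)}$ be their statistics $T$. At most $mK$ spacings cross a cell boundary, so
$$
T-n\Psi(m)=\sum_{i=1}^K\big[T^{(i)}-n_i\Psi(m)\big]+\sum_{i=1}^Kn_i\log\frac n{Kn_i}+O_{\mathbf P}(\log n).
$$
The second sum is $O_{\mathbf P}(1)$ by Taylor's formula. Applying (1) conditionally on the counts, we see that $[T-n\Psi(m)]/\sqrt n$ is asymptotically $\mathcal N(0,\Sigma^2)$ and asymptotically independent of the normalized counts.

Replace the function $\log p(F^{-1}(u))$ in the definition of $W$ by its cell averages. The resulting statistic is linear in the counts. The change in $W/\sqrt n$ has mean zero, and its variance tends to zero as $K\to\infty$, uniformly in $n$. This proves convergence in distribution.

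By Lemma 7, the variable $T-(n-m)\Psi(m)=Y_m[\log]$ has every $L^j$ norm of order at most $\sqrt n$. The same is true of $W$, since $\log p(X_1)$ has all moments. Hence the moments converge as well. □

**Proof of Lemma 6(b).** Fix $j$, and let $f(x)=\mathbf 1\{1/a\le x\le a\}\log x$. By Lemma 7 we can choose $a>1$ so that
$$
\|Y_m[\log-f]\|_j\le\frac{\sqrt n}{2j}
$$
for all large $n$. For an integer $b>m$, consider the truncated inclusion–exclusion sum
$$
V'=\sum_{\nu=0}^{b-m-1}(-1)^\nu\binom{m-1+\nu}{\nu}\sum_{|B|=m+1+\nu}f(n|I_B|).
$$
This is a polynomial statistic of degree $b$. Grouping the sets $B$ by the ranks of their extreme points, we find
$$
V'=\sum_{l=m}^{n-1}\gamma_l\sum_{i=1}^{n-l}f(nS_{i,l}),\qquad
\gamma_l=\binom{l-1}{m-1}\sum_{\nu=0}^{b-m-1}(-1)^\nu\binom{l-m}{\nu}.
$$
Here $\gamma_m=1$, $\gamma_l=0$ for $m<l<b$, and $|\gamma_l|\le4^l$. The same grouping shows that
$$
\overline{V'}\le\sum_l4^l\sum_i|f(nS_{i,l})| .
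$$

Both $\mathbf P\{\xi_l\le a\}$ and $\mathbf P_0\{nS_{i,l}\le a\}$ are at most $a^l/l!$. Consequently $\|\overline{V'}\|_2\le C_an$, and
$$
\|Y_l[f]\|_j\le C_j\sqrt{nl}\,(a^l/l!)^{1/j}\log a\qquad\text{for all } l<n. \tag{19}
$$
For $l\le n/4$ this is Lemma 7. For $l>n/4$ it follows from the triangle inequality and $n\le2\sqrt{nl}$.

Now define
$$
V_{n,j}=(n-m)\Psi(m)+\sum_{l=m}^{n-1}\gamma_lY_l[f].
$$
It differs from $V'$ by a constant of size at most $C_an$, so it has degree $b$ and $\|\overline V_{n,j}\|_2\le C_an$. Furthermore,
$$
T-V_{n,j}=Y_m[\log-f]-\sum_{l=b}^{n-1}\gamma_lY_l[f].
$$
The series $\sum_l4^l\sqrt l\,(a^l/l!)^{1/j}$ converges. By (19), we can therefore choose $b=b_j$, independently of $n$, so that the last sum has $L^j$ norm at most $\sqrt n/(2j)$. □
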